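# A sharp Jensen inequality with model repulsion and its application to function space particle variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Function space particle variational inference (f-PVI) trains an ensemble while pushing the predictions of its members apart. Second-order Jensen inequalities link repulsion to generalization, but their repulsion terms depend on the labels, whereas the repulsion of f-PVI does not. We ask which label-free repulsions can be subtracted from the average loss, and how strongly, if the result must control the model average under every label distribution. We consider Gaussian regression with noise variance $\sigma^2$ and a Gaussian kernel of bandwidth $h$, and put $\epsilon=h^2/\sigma^2$. None of the usual repulsions can be subtracted for free. For $\epsilon\le1$, however, the excess log loss of the model average is at most $1+\epsilon$ times the following difference: the members' average excess loss minus $\epsilon/2$ times the w-SGLD repulsion. This holds for every ensemble size, output dimension and label distribution. The factor $1+\epsilon$, the weight $\epsilon/2$ and the range $\epsilon\le1$ are all optimal. We deduce a PAC-Bayesian bound containing the minibatch repulsion of f-PVI with no correction term.

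## 1 Introduction

Bayesian model averaging (BMA) predicts with a mixture of models. Particle variational inference (PVI) represents this mixture by a finite ensemble and keeps the members apart with a repulsive force [3]. For neural networks the force is commonly applied to the predictions rather than the parameters, which gives f-PVI [2, 4].

Masegosa [5] and Futami et al. [1] explain the benefit of diversity by subtracting a repulsion term in Jensen's inequality. In [1] this term is a weighted variance of the losses, and it leads to forces of the same algebraic form as those of PVI. These forces act on differences of losses, so they involve the label. The force of f-PVI acts on differences of predictions. The two are related only up to a label-dependent correction [1, Eq. (20)], a discrepancy left open in [1, Section 4.1].

We therefore reverse the question. Given the repulsion that f-PVI actually uses, what inequality does it satisfy for all label distributions? Such an inequality must cope with labels at which all members have the same likelihood, where averaging gains nothing. A label distribution concentrated on such labels is itself poorly fitted by the members, so a slightly larger multiple of their excess loss may pay for the repulsion. We determine the largest repulsion weight for which this works, and the exact multiple required.

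We make three contributions.

1. We prove a Jensen inequality whose repulsion is the kernel-smoothed entropy of the predictions. It requires no assumption on the label distribution.
2. We show that this entropy is at least half the w-SGLD repulsion. This transfers the inequality to w-SGLD and to log-determinant repulsion, and gives a generalization bound for finite ensembles.
3. We determine exactly which pairs of weight and bandwidth admit a dimension-free bound. At the largest weight, the best leading constant is $1+h^2/\sigma^2$ for $h\le\sigma$, and no constant exists for $h>\sigma$.

## 2 Background

This section fixes the setting and recalls the repulsions and the PAC-Bayesian theorem that we use.

### 2.1 Model averaging and the Jensen gap

The model is $p(y|x,\theta)=N(y\,|\,f(x;\theta),\sigma^2I)$ with $y\in\mathbb R^c$. Until Section 3.2.3 we fix the input $x$. We write $\nu$ for the true law of $y$, which is arbitrary, and $q$ for the law of the prediction $f=f(x;\theta)$. An ensemble of $N$ particles corresponds to $\rho_{\mathrm E}=\frac1N\sum_i\delta_{f_i}$. Define

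$$p_f=N(f,\sigma^2I),\qquad \bar p=\mathbb E_qp_f,\qquad \mathcal E(\nu,q)=\mathbb E_q\mathrm{KL}(\nu,p_f).$$

Thus $\mathrm{KL}(\nu,\bar p)$ is the excess log loss of BMA, and $\mathcal E$ is the average excess loss of the members. We always assume $\mathcal E<\infty$. The difference is the expected Jensen gap:

$$\mathcal E(\nu,q)-\mathrm{KL}(\nu,\bar p)=\mathbb E_\nu J(y),\qquad J(y)=\ln\bar p(y)-\mathbb E_q\ln p_f(y)\ge0. \tag{1}$$

Second-order Jensen inequalities [1, 5] bound $J(y)$ from below for each label $y$.

Throughout, $\gamma=N(0,I)$, and $Z\sim\gamma$ is independent of everything else.

### 2.2 Repulsion in function space

Let $K(f,f')=\exp(-\|f-f'\|^2/2h^2)$. The *w-SGLD repulsion* is

$$S_h(q)=-\mathbb E_{f\sim q}\ln\mathbb E_{f'\sim q}K(f,f').$$

For $\rho_{\mathrm E}$, with Gram matrix $K_{ij}=K(f_i,f_j)$, it satisfies

$$N\,\partial_{f_i}S_h=\sum_j\frac{\partial_{f_j}K_{ij}}{\sum_kK_{jk}}+\frac{\sum_j\partial_{f_j}K_{ij}}{\sum_kK_{ik}},$$

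which is the repulsive force of w-SGLD [3] in function space [2]. We also use the *smoothed entropy*

$$H_h(q)=I(f;f+hZ).$$

This mutual information is the differential entropy of the kernel density estimate of $q$ minus that of the kernel. Both $S_h$ and $H_h$ vanish on a collapsed ensemble and are nonincreasing in $h$.

### 2.3 PAC-Bayesian theory

For a distribution $q$ over parameters, let $L(q)=\mathbb E_{x,y}\mathbb E_q[-\ln p(y|x,\theta)]$. Let $\hat L(q)$ be its empirical version on $D$ i.i.d. examples. Fix a data-independent prior $\pi$, $\beta>0$ and $\xi\in(0,1)$. With probability at least $1-\xi$, every $q$ satisfies [8]

$$L(q)\le\hat L(q)+\mathrm{Pen}(q),\qquad \mathrm{Pen}(q)=\frac{\mathrm{KL}(q,\pi)+\ln\xi^{-1}+\Psi}{\beta D}, \tag{2}$$

where $\Psi=\ln\mathbb E_{\theta\sim\pi}\mathbb E_{\text{data}}\exp[\beta D(L(\delta_\theta)-\hat L(\delta_\theta))]$.

## 3 Method

We first prove the inequality for the smoothed entropy and then turn to the repulsions used in practice.

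### 3.1 A Jensen inequality with model repulsion

**Definition 1.** A *model repulsion* is a functional $\Phi(q)$ of the predictions alone. It is *valid with constant* $C>0$ if, for all $\nu$ and $q$,

$$\mathrm{KL}(\nu,\bar p)\le C\,[\,\mathcal E(\nu,q)-\Phi(q)\,].$$

Jensen's inequality is the case $C=1$, $\Phi=0$. The following elementary observation explains why we allow $C>1$.

**Proposition 1.** *Let $q=\rho_{\mathrm E}$ and $G=\exp(\mathbb E_q\ln p_f)$.*

*(i) If the predictions lie on a sphere, for instance if they take only two values, then every $\Phi$ valid with constant $1$ has $\Phi(q)\le0$.*

*(ii) For $\epsilon>0$, the largest value of $\Phi(q)$ compatible with the constant $1+\epsilon$ is*

$$\Phi^*_\epsilon(q)=-\frac{\epsilon}{1+\epsilon}\ln\int G(y)\,e^{-J(y)/\epsilon}\,dy.$$

The proof is in Appendix B.1. For Gaussian models, this integral is proportional to a negative moment of the likelihood ratio between a Gaussian mixture and a single Gaussian. Our main tool bounds that moment.

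**Theorem 1.** *Let $f$ be a bounded random vector with $\mathbb Ef=0$, and let $\mu_s$ be the law of $\sqrt s\,f+Z$. For every $\lambda\ge1$,*

$$\ln\int\Big(\frac{d\mu_1}{d\gamma}\Big)^{-\lambda}d\gamma\le\frac{1+\lambda}{\lambda}\,\mathrm{KL}(\mu_\lambda,\gamma). \tag{3}$$

*Proof sketch.* We take two independent diffusions. One is built from noisy observations of $f$, and the other generates the worst label distribution. We evaluate the log-likelihood ratio at their sum while the clock of the first runs backward and that of the second runs forward. The cross term between the drifts vanishes because $\mathbb Ef=0$. This bounds the moment of order $1-\lambda$, and a convexity theorem of Chen [10] extends the bound to order $-\lambda$. The full proof is in Appendix B.2. □

Combining Theorem 1 with the Gibbs variational inequality gives our main result.

**Theorem 2.** *Let $0<h\le\sigma$ and $\epsilon=h^2/\sigma^2$. For every $c$, $\nu$ and $q$,*

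$$\mathrm{KL}(\nu,\bar p)\le(1+\epsilon)\,\big[\,\mathcal E(\nu,q)-\epsilon H_h(q)\,\big]. \tag{4}$$

The proof is in Appendix B.3.

**Remark 1.** By (1), the theorem says that $\mathbb E_\nu J\ge\epsilon[(1+\epsilon)H_h-\mathcal E]$. It improves on Jensen's inequality exactly when $\mathcal E<(1+\epsilon)H_h$. At $h=\sigma$, the entropy $H_\sigma$ is the mutual information between the model and a label drawn from it, a standard measure of epistemic uncertainty. The gain from averaging is therefore at least twice the epistemic uncertainty minus the members' excess loss.

### 3.2 Connection to existing methods

#### 3.2.1 Relation to w-SGLD

The smoothed entropy has no closed form in general, but it is within a factor of two of the w-SGLD repulsion.

**Theorem 3.** *For every $q$ with finite second moment and every $h>0$,*

$$\tfrac12S_h(q)\le H_h(q)\le S_h(q).$$

*Hence, under the assumptions of Theorem 2,*

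$$\mathrm{KL}(\nu,\bar p)\le(1+\epsilon)\Big[\,\mathcal E(\nu,q)-\frac\epsilon2S_h(q)\Big]. \tag{5}$$

*Proof sketch.* Draw $f'$ from the posterior of $f$ given $f+hZ$. Then $S_h$ is at most $\mathbb E\|f-f'\|^2/2h^2+I(f;f')$, and an exponential martingale bounds this sum by $2H_h$. The full proof is in Appendix B.4. □

The upper bound $H_h\le S_h$ is known [9]. The lower bound lets us reach the largest possible weight, as the next theorem shows.

**Theorem 4.** *Let $h,T>0$ and $\epsilon=h^2/\sigma^2$. Let $\Phi$ be either $TH_h$ or $\frac T2S_h$.*

*(i) If $T>\epsilon$, then $\Phi$ is not valid with any constant, even for $c=1$ and $N=2$.*

*(ii) If $T=\epsilon\le1$, the smallest valid constant is $1+\epsilon$. It cannot be reduced even for $c=1$ and $N=2$.*

*(iii) If $T=\epsilon>1$, no constant is valid in all dimensions.*

*(iv) If $T<\epsilon$, the constant $(1-T/\epsilon)^{-1}$ is valid. If also $T\le1$, so is $1+T$.*

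The proof is in Appendix B.5.

**Remark 2.** The first constant in (iv) follows from Jensen's inequality and $\epsilon H_h\le\mathcal E$, so the resulting bound never improves on Jensen's. That constant diverges as $T\uparrow\epsilon$. Theorem 4 shows that the divergence is real when the bandwidth exceeds the noise level. Otherwise the best constant stays at most $1+\epsilon\le2$.

#### 3.2.2 Relation to DPPs and other PVIs

The regularized log-determinant of the Gram matrix is the penalty of determinantal point processes (DPPs), and [1] also associates it with the PVI method GFSF. For $\eta>0$, we normalize it and the plain pairwise repulsion as

$$Q_{h,\eta}=\frac{\eta(\eta+N)}{N^2}\ln\frac{\det(\eta I+K)}{\det(\eta I+\mathbf 1\mathbf 1^\top)},\qquad P_h=\frac1{N^2}\sum_{i,j}(1-K_{ij}).$$

**Corollary 1.** *For $q=\rho_{\mathrm E}$ we have $Q_{h,\eta}\le P_h\le S_h$. Hence (5) holds with $Q_{h,\eta}$ or $P_h$ in place of $S_h$. In both cases, no weight above $\epsilon/2$ is valid with any constant.*

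The proof is in Appendix B.6.

**Remark 3.** A determinant also describes the optimal repulsion of a tight ensemble. Take $\sigma=1$ and $f_i=\sqrt\epsilon\,\zeta_i$, where the $\zeta_i$ are fixed with mean zero and covariance $\Sigma$. As $\epsilon\to0$, we have $J(y)/\epsilon\to y^\top\Sigma y/2$. Dominated convergence then gives $\Phi^*_\epsilon/\epsilon\to\frac12\ln\det(I+\Sigma)$.

#### 3.2.3 Generalization error bound

Now let the input be random and let $q$ be a distribution over parameters. The generalization error is $\mathrm{CE}(q)=\mathbb E_{x,y}[-\ln\mathbb E_qp(y|x,\theta)]$. Let $\mathrm{CE}^*$ be the conditional differential entropy of $y$ given $x$, assumed finite. In f-PVI the kernel is applied to the concatenated predictions $(f(x_1;\theta),\dots,f(x_b;\theta))$ on a minibatch. We denote their law by $q_{x_{1:b}}$.

**Theorem 5.** *With probability at least $1-\xi$, the following holds for all $q$ with $L(q)<\infty$, all $b\ge1$, all $T\in(0,1]$ and all $h\ge\sigma\sqrt T$:*

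$$\mathrm{CE}(q)-\mathrm{CE}^*\le(1+T)\Big[\hat L(q)-\frac T{2b}\,\mathbb E_{x_{1:b}}S_h(q_{x_{1:b}})+\mathrm{Pen}(q)-\mathrm{CE}^*\Big].$$

*Here $x_{1:b}$ are fresh inputs, and $h$ may depend on $q$ and $x_{1:b}$.*

The proof is in Appendix B.7.

**Remark 4.** The unknown $\mathrm{CE}^*$ does not affect the minimizer of the bound. For finite ensembles, $\mathrm{KL}(q,\pi)$ is made finite by a discrete prior, as in [1, 5]. Their repulsion lies in $[0,\ln N]$ and can be estimated from held-out unlabeled inputs.

**Remark 5.** Used as a Bayesian sampler, w-SGLD gives $S_h$ the weight $1/D$ relative to $\hat L$, which corresponds to $T=2b/D$. If $2b\le D$, its repulsion is covered with leading constant $1+2b/D$. Any bandwidth rule is allowed, including the median rule, provided it is clipped below at $h^2=2b\sigma^2/D$.

## 4 Discussion and related work

### 4.1 Theoretical analysis of PVI and diversity

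Repulsive ensembles are usually justified as Wasserstein gradient flows [3, 4, 17]. That viewpoint describes the distribution approached by many particles. Our inequalities concern the predictive loss of any given ensemble, however it was trained.

Label-free diversity terms are classical for squared loss [15]. They extend to log loss when the members are combined by a normalized geometric mean [16]. For the arithmetic mean used in BMA, the diversity terms of [1, 5, 6, 16] and the multisample bound of [7] involve the label. Proposition 1 explains why, and Theorem 4 gives the cost of removing the label.

### 4.2 Relation to existing Gaussian inequalities

Theorem 1 builds on two earlier results. The first is Chen's convexity theorem [10], stated in Appendix A.1. By itself it bounds the left side of (3) by $\lambda(1+\lambda)\mathrm{KL}(\mu_1,\gamma)$. This already gives the endpoint $\lambda=1$, that is, $h=\sigma$. It grows quadratically in $\lambda$, whereas the right side of (3) grows at most linearly.

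The second is the improved reverse hypercontractivity of Nakamura and Tsuji [11], extended to suitably centered functions in [12]. For symmetric $q$ it gives (4) with $(1-\epsilon)^{-1}$ in place of $1+\epsilon$. For such $q$, (3) can also be obtained by applying Chen's theorem on both sides of their inequality. Our interpolation proves the required estimate directly under the sole condition $\mathbb Ef=0$. The idea of exploiting centering through time reversal comes from Courtade, Fathi and Mikulincer [13]. The control representation of exponential moments is standard [14].

Kolchinsky and Tracey [9] prove $S_{2h}\le H_h\le S_h$ for finite mixtures. Their lower bound is the better one for well-separated particles. As an ensemble shrinks, however, it captures only half of $H_h$, while $S_h/2$ is asymptotically exact. That factor is needed for the optimal weight.

### 4.3 Limitations

The kernel results require a Gaussian likelihood whose covariance is shared by the members. They have no analogue for translation-invariant repulsion between logits. For example, take two binary classifiers with logits $t\pm1$ and a label that is always positive. As $t\to\infty$, $\mathcal E$ tends to zero while the repulsion stays fixed. Proposition 1(ii) does hold for any positive likelihood.

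Loss repulsion also remains useful. By (13) below, the right side of (4) is never smaller than the excess loss of the single Gaussian centered at the mean prediction. A bound that sees labels can detect that the mixture fits non-Gaussian noise better than this Gaussian.

## 5 A toy example

We compare the bounds analytically. Let $c=\sigma=1$ and $\nu=N(0,1)$, and take two particles at $\pm a$. Maxima in the earlier bounds are taken over the ensemble, which is the choice most favorable to them. Put $u=a|y|$. Each bound based on a repulsion term equals $a^2/2$ minus the expectation of that term.

| Bound on $\mathrm{KL}(\nu,\bar p)$ | Label-dependent repulsion | Leading term as $a\to0$ |
|---|---|---|
| Jensen | none | $a^2/2$ |
| Loss variance [1] | $u^2(e^{-u}+e^{-3u})/8$ | $a^2/4$ |
| $m$ samples [7] | implicit | $a^2/(2m)$ |
| Predictive variance [5] | $(1-e^{-2u})^2/8$ | $\sqrt{8/\pi}\,a^3$ |
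| Tighter variant [5, 6] | $\tanh u-\ln(1+\tanh u)$ | $\sqrt{8/\pi}\,a^3/3$ |

The true value is $a^4/4+O(a^6)$. Inequality (5) with $h=1$ gives $\ln\cosh a^2=a^4/2+O(a^8)$, so it is the only one of these bounds with the correct order. The example favors our bound, because the mean prediction is exactly right.

## 6 Conclusion

In Gaussian regression, the repulsion of f-PVI can be placed directly in a generalization bound once the leading constant is allowed to exceed one. For $h\le\sigma$, the largest weight on the w-SGLD repulsion is $h^2/2\sigma^2$, and the best constant at that weight is $1+h^2/\sigma^2$. The exact constant at smaller weights remains open, as does the case of members with different noise variances.

## A Further preliminaries

### A.1 Two known results

The Gibbs variational inequality states that

$$\mathbb E_P\,\ell\le\mathrm{KL}(P,P')+\ln\mathbb E_{P'}e^{\ell}. \tag{6}$$

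**Chen's theorem** [10, Theorem 1]. *Let $U:\mathbb R^c\to\mathbb R$ be convex with $\mathbb Ee^{rU(Z)}<\infty$ for all $r>0$. Then $r\mapsto r^{-1}\ln\mathbb Ee^{rU(Z)}$, with value $\mathbb EU(Z)$ at $r=0$, is convex on $\mathbb R$.*

### A.2 The Gaussian channel

The following facts are standard [18, 19]. Let $f\sim q$ be bounded and centered, with $v=\mathbb E\|f\|^2$. Define

$$F(s,z)=\ln\mathbb E_q\exp\big(f\cdot z-s\|f\|^2/2\big).$$

This function is smooth, and convex in $z$. The derivatives $\nabla F$, $\nabla^2F$ and $\partial_sF$ are bounded, and

$$\partial_sF+\tfrac12\Delta F=-\tfrac12\|\nabla F\|^2. \tag{7}$$

Let $X_s=sf+W_s$, where $W$ is a Brownian motion independent of $f$. The density of $X_s$ with respect to $N(0,sI)$ is $e^{F(s,\cdot)}$. Given the path up to time $s$, the posterior of $f$ has density $\exp(f\cdot X_s-s\|f\|^2/2-F(s,X_s))$ with respect to $q$.

The posterior mean $m_s=\nabla F(s,X_s)$ is a bounded continuous martingale with $\mathbb Em_s=0$. The innovation $B_s=X_s-\int_0^sm_r\,dr$ is a Brownian motion in the filtration of $X$. Itô's formula with (7), and the posterior density, give respectively

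$$\kappa(s):=\mathrm{KL}(\mu_s,\gamma)=\mathbb EF(s,X_s)=\frac12\int_0^s\mathbb E\|m_r\|^2dr,\qquad I(f;X_s)=\frac{sv}2-\kappa(s). \tag{8}$$

## B Proofs of Section 3

### B.1 Proof of Proposition 1

(i) At the center $y_0$ of the sphere all members have the same likelihood, so $J(y_0)=0$. The function $J$ is Lipschitz. Taking $\nu=N(y_0,\delta I)$ with $\delta\to0$ gives $\mathbb E_\nu J\to0$, and (1) proves the claim.

(ii) Let $A=\int Ge^{-J/\epsilon}$ and $\nu^*=Ge^{-J/\epsilon}/A$. By (1) and $\mathcal E=\mathbb E_\nu\ln(\nu/G)$,

$$(1+\epsilon)\mathcal E-\mathrm{KL}(\nu,\bar p)=\epsilon\mathcal E+\mathbb E_\nu J=\epsilon\,\mathrm{KL}(\nu,\nu^*)-\epsilon\ln A.$$

The minimum is attained at $\nu^*$, for which $\mathcal E\le-\ln A<\infty$. □

### B.2 Proof of Theorem 1

Both sides of (3) are continuous in $\lambda$, so assume $\lambda>1$. Put $\alpha=\lambda-1$, $\kappa=\kappa(\lambda)$ and $\Lambda(r)=\ln\mathbb Ee^{rF(1,Z)}$. Since $d\mu_1/d\gamma=e^{F(1,\cdot)}$, we have $\Lambda(1)=0$, and the left side of (3) is $\Lambda(-\lambda)$.

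**Step 1: the first process.** For $0\le s\le\lambda$, set

$$X'_s=X_s-\frac1\lambda\int_0^sm_r\,dr=B_s+\frac\alpha\lambda\int_0^sm_r\,dr.$$

Convexity of $F(\lambda,\cdot)$ gives

$$F(\lambda,X'_\lambda)\ge F(\lambda,X_\lambda)-\frac1\lambda\int_0^\lambda m_\lambda\cdot m_r\,dr.$$

By the martingale property, $\mathbb E[m_\lambda\cdot m_r]=\mathbb E\|m_r\|^2$. Hence (8) yields

$$\mathbb EF(\lambda,X'_\lambda)\ge(1-2/\lambda)\,\kappa. \tag{9}$$

**Step 2: the second process.** For $0\le t\le1$, let

$$V(t,z)=\ln\mathbb E\exp\big(-\alpha F(1,z+\sqrt{1-t}\,Z)\big).$$

This function also solves (7). Its gradient and Hessian in $z$ are bounded and continuous because those of $F$ are. Let $B'$ be a Brownian motion independent of $X$, and let $Y$ be the strong solution of

$$dY_t=w_t\,dt+dB'_t,\qquad w_t=\nabla V(t,Y_t),\qquad Y_0=0.$$

Itô's formula gives $\mathbb EV(1,Y_1)=V(0,0)+\frac12\int_0^1\mathbb E\|w_t\|^2dt$. Equivalently,

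$$\Lambda(-\alpha)=-\alpha\,\mathbb EF(1,Y_1)-\frac12\int_0^1\mathbb E\|w_t\|^2dt. \tag{10}$$

**Step 3: interpolation.** Define

$$\Gamma(s,t)=\mathbb EF(s+t,X'_s+Y_t),\qquad g=\nabla F(s+t,X'_s+Y_t).$$

Apply Itô's formula in $s$ conditionally on $Y$, and in $t$ conditionally on $X$. By (7),

$$\partial_s\Gamma=\mathbb E\Big[\frac\alpha\lambda\,m_s\cdot g-\frac12\|g\|^2\Big],\qquad \partial_t\Gamma=\mathbb E\Big[w_t\cdot g-\frac12\|g\|^2\Big].$$

Both derivatives are jointly continuous by bounded convergence, so the chain rule applies. Along $s=\lambda(1-t)$,

$$\frac d{dt}\Gamma(\lambda(1-t),t)=\mathbb E\Big[\frac\alpha2\|g\|^2+(w_t-\alpha m_s)\cdot g\Big]\ge-\frac{\mathbb E\|w_t-\alpha m_s\|^2}{2\alpha}.$$

The variables $w_t$ and $m_s$ are independent and $\mathbb Em_s=0$. The right side therefore equals

$$-\frac1{2\alpha}\mathbb E\|w_t\|^2-\frac\alpha2\mathbb E\|m_s\|^2.$$

By (8), $\int_0^1\mathbb E\|m_{\lambda(1-t)}\|^2dt=2\kappa/\lambda$. Integrating over $t\in[0,1]$ and using (9), we obtain

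$$\mathbb EF(1,Y_1)+\frac1{2\alpha}\int_0^1\mathbb E\|w_t\|^2dt\ge\Big(1-\frac2\lambda-\frac\alpha\lambda\Big)\kappa=-\frac\kappa\lambda.$$

With (10), this gives

$$\Lambda(-\alpha)\le\alpha\kappa/\lambda. \tag{11}$$

**Step 4: extrapolation.** By Chen's theorem, $\varphi(r)=\Lambda(r)/r$ is convex. We have $\varphi(1)=0$ and $-\alpha=\frac\lambda{1+\lambda}(-\lambda)+\frac1{1+\lambda}\cdot1$. Thus (11) gives

$$-\frac\kappa\lambda\le\varphi(-\alpha)\le\frac\lambda{1+\lambda}\varphi(-\lambda)=-\frac{\Lambda(-\lambda)}{1+\lambda},$$

which is (3). □

### B.3 Proof of Theorem 2

Rescale so that $\sigma=1$. Since $\mathcal E<\infty$, the law $\nu$ has finite divergence from a Gaussian and hence a finite second moment. Moreover,

$$\mathrm{KL}(\nu,p_f)=\mathrm{KL}(\nu,\gamma)-f\cdot\mathbb E_\nu y+\|f\|^2/2, \tag{12}$$

so $q$ also has a finite second moment. Translate $\nu$ and $q$ together so that $\mathbb Ef=0$, and put $\lambda=1/\epsilon$. Then $\mathcal E=\mathrm{KL}(\nu,\gamma)+v/2$. The last identity in (8), which needs only a second moment, gives $H_h=\lambda v/2-\kappa(\lambda)$. Therefore

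$$\mathcal E-\epsilon H_h=\mathrm{KL}(\nu,\gamma)+\epsilon\,\kappa(\lambda). \tag{13}$$

This identity holds for every $h>0$.

Suppose first that $f$ is bounded. Apply (6) with $\ell=-\lambda F(1,\cdot)$, and then Theorem 1:

$$\begin{aligned}
\mathrm{KL}(\nu,\bar p)&=\mathrm{KL}(\nu,\gamma)-\mathbb E_\nu F(1,y)\\
&\le(1+\epsilon)\mathrm{KL}(\nu,\gamma)+\epsilon\Lambda(-\lambda)\\
&\le(1+\epsilon)\big[\mathrm{KL}(\nu,\gamma)+\epsilon\kappa(\lambda)\big].
\end{aligned}$$

By (13), this is (4).

For general $q$, let $q_n$ be $q$ conditioned on $\|f\|\le n$, and let $\bar p_n$ be its model average. We have proved

$$\mathrm{KL}(\nu,\bar p_n)+\epsilon(1+\epsilon)H_h(q_n)\le(1+\epsilon)\mathcal E(\nu,q_n).$$

By (12), $\mathcal E(\nu,q_n)\to\mathcal E(\nu,q)$. Relative entropy and mutual information are weakly lower semicontinuous, so the inequality passes to the limit. □

### B.4 Proof of Theorem 3

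**Upper bound.** We have

$$H_h=-\mathbb E_{f,Z}\ln\mathbb E_{f'\sim q}\big[K(f,f')\,e^{(f'-f)\cdot Z/h}\big].$$

The logarithm is convex in $Z$, so Jensen's inequality gives $H_h\le S_h$.

**Lower bound.** Both functionals are translation invariant. Suppose first that $f$ is bounded and centered. Put $\lambda=h^{-2}$, let $X$ denote the path of Appendix A.2 on $[0,\lambda]$, and let $e(s)=\mathbb E\|f-m_s\|^2$. The posterior depends only on the endpoint, so $I(f;X)=H_h$.

Let $f'$ be a conditionally independent copy of $f$ given $X$. Then $\mathbb E\|f-f'\|^2=2e(\lambda)$. For each $f$, apply (6) with $P$ the law of $f'$ given $f$, $P'=q$ and $\ell=-\lambda\|f-f'\|^2/2$. Averaging over $f$ gives

$$S_h\le\lambda e(\lambda)+I(f;f'). \tag{14}$$

Next, expand in two ways the divergence of the law of $(f,f',X)$ from the product of its three marginals. Conditional independence gives

$$I(f;f')+I(f,f';X)=I(f;X)+I(f';X)=2H_h. \tag{15}$$

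It remains to show $I(f,f';X)\ge\lambda e(\lambda)$. For $u\in\mathbb R^c$, define

$$\ell(u,X)=u\cdot B_\lambda-2\int_0^\lambda m_s\cdot dB_s-\frac12\int_0^\lambda\|u-2m_s\|^2ds.$$

For fixed $u$, $e^{\ell(u,X)}$ is the terminal value of an exponential martingale with bounded integrand, so it has mean one. Apply (6) to the joint law of $((f,f'),X)$ and the product of its two marginals. This gives

$$I(f,f';X)\ge\mathbb E\,\ell(f+f',X).$$

The stochastic integral has mean zero. Since $(f,X)$ and $(f',X)$ have the same law,

$$\mathbb E[(f+f')\cdot B_\lambda]=2\Big(\lambda v-\int_0^\lambda\mathbb E\|m_s\|^2ds\Big)=2\int_0^\lambda e(s)\,ds.$$

The parallelogram identity gives

$$\mathbb E\|f+f'-2m_s\|^2=4e(s)-\mathbb E\|f-f'\|^2=4e(s)-2e(\lambda).$$

Hence $\mathbb E\,\ell(f+f',X)=\lambda e(\lambda)$. Together with (14) and (15), this proves $S_h\le2H_h$.

For general $q$, take $q_n$ as in Appendix B.3 and put $r_n=q(\|f\|\le n)$. Since $q_n\le q/r_n$,

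$$S_h(q_n)\ge\mathbb E_{f\sim q_n}\big[-\ln\mathbb E_{f'\sim q}K(f,f')\big]+\ln r_n.$$

The right side tends to $S_h(q)$ by monotone convergence. Mutual information is nonnegative and concave in the input law, so $H_h(q_n)\le H_h(q)/r_n$. Letting $n\to\infty$ completes the proof. □

### B.5 Proof of Theorem 4

Take $\sigma=1$. Since $S_h/2\le H_h$, it suffices to prove validity for $TH_h$ and the negative statements for $\frac T2S_h$.

**(i) and (ii).** Let $q$ be uniform on $\{-a,a\}$ and let $\nu=N(0,1-ta^2)$, with $t$ fixed and $a\to0$. Then

$$\frac{d\bar p}{d\gamma}(y)=e^{-a^2/2}\cosh(ay),\qquad S_h=\frac{a^2}\epsilon-\ln\cosh\frac{a^2}\epsilon,\qquad \mathrm{KL}(\nu,\gamma)=\frac{t^2a^4}4+O(a^6).$$

The expansion $\ln\cosh u=u^2/2-u^4/12+O(u^6)$ holds uniformly on $\mathbb R$. It gives

$$\mathrm{KL}(\nu,\bar p)=\frac{(1+t)^2}4a^4+O(a^6),$$

$$\mathcal E-\frac T2S_h=\Big(1-\frac T\epsilon\Big)\frac{a^2}2+\Big(t^2+\frac T{\epsilon^2}\Big)\frac{a^4}4+O(a^6).$$

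If $T>\epsilon$, the second expression is negative for small $a$, which proves (i). If $T=\epsilon$, the ratio of the two expressions tends to $(1+t)^2/(t^2+1/\epsilon)$. At $t=1/\epsilon$ this equals $1+\epsilon$. Together with Theorem 2, this proves (ii).

**(iii).** Let $\nu=\gamma$, and let $q$ be uniform on the $2c$ points $\pm a\mathbf e_k$, where the $\mathbf e_k$ are the coordinate vectors. Their squared distances are $0$, $2a^2$ and $4a^2$, and direct computation gives

$$\mathcal E-\frac\epsilon2S_h=\frac\epsilon2\ln\Big(1+\frac{\cosh(a^2/\epsilon)-1}c\Big).$$

Under $\gamma$, the ratio $M=d\bar p/d\gamma=c^{-1}\sum_ke^{-a^2/2}\cosh(ay_k)$ is an average of i.i.d. variables with mean $1$ and variance $\cosh a^2-1$. Also $\mathrm{KL}(\gamma,\bar p)=\mathbb E[M-1-\ln M]$, with a nonnegative integrand. The central limit theorem and Fatou's lemma give

$$\liminf_{c\to\infty}c\,\mathrm{KL}(\gamma,\bar p)\ge\tfrac12(\cosh a^2-1).$$

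A constant valid in all dimensions must therefore satisfy

$$C\ge\frac{\cosh a^2-1}{\epsilon\,(\cosh(a^2/\epsilon)-1)}\qquad\text{for all }a>0.$$

For $\epsilon>1$, the right side is unbounded as $a\to\infty$.

**(iv).** By (13), $\epsilon H_h\le\mathcal E$. Hence $\mathcal E-TH_h\ge(1-T/\epsilon)\mathcal E\ge(1-T/\epsilon)\mathrm{KL}(\nu,\bar p)$. If $T\le1$, apply Theorem 2 with bandwidth $\sqrt T<h$ and use $H_h\le H_{\sqrt T}$. □

### B.6 Proof of Corollary 1

Let $A=\eta I+\mathbf 1\mathbf 1^\top$, so that $A^{-1}=\eta^{-1}(I-\mathbf 1\mathbf 1^\top/(\eta+N))$. The matrix $K-\mathbf 1\mathbf 1^\top$ has zero trace. Concavity of $\ln\det$ gives

$$\ln\frac{\det(\eta I+K)}{\det A}\le\mathrm{Tr}\big[A^{-1}(K-\mathbf 1\mathbf 1^\top)\big]=\frac{\sum_{i,j}(1-K_{ij})}{\eta(\eta+N)}.$$

Thus $Q_{h,\eta}\le P_h$. Applying $1-u\le-\ln u$ to each row average of $K$ gives $P_h\le S_h$.

For two particles at $\pm a$, both $Q_{h,\eta}$ and $P_h$ equal $a^2/h^2+O(a^4)$. With $\nu=N(0,\sigma^2)$ we have $\mathcal E=a^2/2\sigma^2$. Any weight above $\epsilon/2$ therefore makes the bound negative for small $a$. □

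### B.7 Proof of Theorem 5

Put $h_0=\sigma\sqrt T$. Monotonicity in the bandwidth, Theorem 3 and subadditivity of differential entropy give

$$S_h(q_{x_{1:b}})\le S_{h_0}(q_{x_{1:b}})\le2H_{h_0}(q_{x_{1:b}})\le2\sum_{k=1}^bH_{h_0}(q_{x_k}).$$

Since $L(q)$ and $\mathrm{CE}^*$ are finite, $\mathcal E<\infty$ at almost every input. Apply Theorem 2 there with bandwidth $h_0$, and average over $x$:

$$\begin{aligned}
\mathrm{CE}(q)-\mathrm{CE}^*&\le(1+T)\big[L(q)-\mathrm{CE}^*-T\,\mathbb E_xH_{h_0}(q_x)\big]\\
&\le(1+T)\Big[L(q)-\mathrm{CE}^*-\frac T{2b}\,\mathbb E_{x_{1:b}}S_h(q_{x_{1:b}})\Big].
\end{aligned}$$

This inequality is deterministic, so it holds for all $q$, $b$, $T$ and $h$ simultaneously. On the event in (2), replace $L(q)$ by $\hat L(q)+\mathrm{Pen}(q)$. □
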